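\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand\mc{\mathcal}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Causal Discovery in Mixtures of DAGs with Nearly the Fewest Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a mixture of directed acyclic graphs (DAGs), each sample comes from one of several causal models on the same $n$ variables, and the identity of that model is hidden. The goal is to find the edges that occur in at least one of the graphs. Var{\i}c{\i} et al.\ (NeurIPS 2024) determined how large an intervention must be for this task. They gave an algorithm with $O(n^2)$ interventions of instance-dependent size, and left open how many interventions are needed when the size is constrained.

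We determine this number in the worst case, up to logarithmic factors, for algorithms based on conditional independence tests. Suppose that each variable has at most $d$ parents over all components, for a fixed $d\ge2$, and that an intervention may touch $s\ge d+1$ variables. Then the answer is $\widetilde\Theta((n/s)^d)$ for adaptive algorithms and $\widetilde\Theta((n/s)^{d+1})$ for non-adaptive ones. Four stages attain the adaptive rate when $d\ge4$. For constant $s$, two components already force $\Omega(n^d)$ interventions. With no size constraint, $O(d\log n)$ interventions suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}
Learning a causal graph from few experiments is a basic problem in machine learning. For a single DAG without hidden variables, it reduces to the design of separating systems, and $O((n/s)\log n)$ interventions of size $s$ suffice whatever the degrees are~\cite{HEH13,SKDV15}. Many populations, such as patients with different subtypes of a disease, are instead described by a mixture of DAGs~\cite{SPU20}. The hidden label of the component then acts as a confounder, and the union of the graphs may have cycles. Var{\i}c{\i}, Katz-Rogozhnikov, Wei, Sattigeri and Tajer~\cite{VKWST24} initiated the study of interventions in this model and settled the necessary \emph{size} of an intervention. They conclude that ``establishing lower bounds for the number of interventions with constrained sizes remains an important direction for future work.''

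We prove such lower bounds, together with schemes that match them. Our starting point is the method of Li and Mazumdar~\cite{LM26} for support recovery in mixtures of sparse linear classifiers. They aggregate the unlabeled responses of a mixture into one-sided group tests, use these tests to reduce the problem to a short list, and resolve the list in a few more stages. We show that interventions on a mixture of DAGs can be aggregated into group tests in a similar way.

\subsection{Formal problem: Recovery of the true edges with bounded-size interventions}
We use the model of~\cite{VKWST24}. There are $K\ge2$ unknown DAGs $G_1,\dots,G_K$ on $[n]:=\{1,\dots,n\}$. Component $\ell$ has a weight $\omega_\ell>0$ and, for every node $v$, a mechanism $p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)})$. An edge is \emph{true} if it lies in some $G_\ell$. Let $E$ be the set of true edges, and let
\[
P_i:=\{j:(j,i)\in E\}.
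\]
An \emph{intervention} $I\subseteq[n]$ draws each $X_v$, $v\in I$, independently from a fixed distribution $q_v$. It produces
\[
p_I(x)=\sum_{\ell=1}^K\omega_\ell\prod_{v\in I}q_v(x_v)\prod_{v\notin I}p_\ell(x_v\mid x_{\mathrm{pa}_\ell(v)}).
\]
Nodes outside $I$ are \emph{free}. Let $\Delta$ be the set of nodes whose mechanism is not the same in all components. The \emph{$I$-mixture DAG} consists of disjoint copies of $G_1,\dots,G_K$ with the edges into $I$ deleted, and an extra root $y$ with an edge to every copy of every node in $\Delta\setminus I$.

\begin{assumption}\label{as:faith}
(Interventional mixture faithfulness~\cite{VKWST24}) For all $I$ and all disjoint $A,B,C\subseteq[n]$, the variables $X_A$ and $X_B$ are independent given $X_C$ under $p_I$ if and only if the copies of $C$ d-separate the copies of $A$ from the copies of $B$ in the $I$-mixture DAG.
\end{assumption}
The ``if'' direction holds for every mixture~\cite{SPU20}, so only the converse is being assumed.

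\begin{problem}\label{prob}
Let $d\ge2$, $n\ge d+2$ and $d+1\le s\le n$ be given. An unknown mixture satisfies Assumption~\ref{as:faith} and $|P_i|\le d$ for all $i$. Performing an intervention $I$ with $|I|\le s$ reveals all conditional independence relations of $p_I$. Output $E$ with probability at least $2/3$, using as few interventions as possible.
\end{problem}
A scheme works in \emph{stages}, and the interventions of a stage may depend on the outcomes of earlier stages. It is \emph{non-adaptive} if it has one stage. Our schemes know neither $K$ nor $\Delta$.

\subsection{Contributions and techniques}
In this overview $d$ is fixed, and $\widetilde O,\widetilde\Theta$ hide powers of $\log n$.

Our first result is a \emph{multi-stage scheme} with
\[
N=\widetilde O\bigl((n/s)^d\bigr)
\]
interventions (Section~\ref{sec:multi}, Theorem~\ref{thm:multi}). It has at most four stages if $d\ge4$, at most six if $d=3$, and $O(\log n)$ if $d=2$. The first stage lists candidate parent sets. Every false candidate has a hidden set of \emph{witnesses}, on which we can run group tests. Searching for all these witnesses directly would cost another factor of $n/s$. The main new observation is that one witness is always a child of a member of the candidate. Since there are only $dn$ edges, a rule for finding witnesses can be learned from a small sample of the list and then applied to all of it.

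Our second result is that the \emph{non-adaptive} complexity is
\[
N=\widetilde\Theta\bigl((n/s)^{d+1}\bigr)
\]
for every $K\ge2$ (Theorems~\ref{thm:na} and~\ref{thm:nalow}). Here our bounds are within a factor $O(\log n)$ of each other even if $d$ grows with $n$. For $s=n$ the scheme uses $O(d\log n)$ interventions.

Our third result is the \emph{lower bound}
\[
N=\Omega\bigl((n/s)^d\bigr)
\]
for randomized schemes with any number of stages (Theorem~\ref{thm:low}). It uses mixtures with many components. For $K=2$ we prove $N=\Omega(n^d/s^{2d+1})$ (Theorem~\ref{thm:two}), which is tight up to logarithmic factors when $s$ is at most polylogarithmic. We do not determine the adaptive complexity when $K$ is fixed and $s$ is a power of $n$.

\paragraph{Comparison with the scheme in~\cite{VKWST24}.}
That work shows that interventions of size $|P_i|+1$ are sufficient, and in the worst case necessary, to find $P_i$. Its algorithm uses $O(n^2)$ interventions of size up to $|P_i|+\tau_i+1$. Here the \emph{cyclic complexity} $\tau_i$ is the number of nodes needed to break the cycles among the ancestors of $i$, and it can be of order $n$ even for $d=2$. We know of no later improvement.

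When sizes of order $n$ are allowed, we reduce the count from $O(n^2)$ to $O(\log n)$. With a budget of $n^2$ interventions, we show that the best worst-case size is $\widetilde\Theta(n^{1-2/d})$. For constant $s$, Theorem~\ref{thm:two} shows that $\Omega(n^2)$ interventions are needed even when there are no cycles. It also shows that for $d\ge3$ no algorithm keeps the $O(n^2)$ count while dropping $\tau_i$ from the size.

Random interventions were used in~\cite{KSB17} to learn the observable edges of a single bounded-degree DAG with latent variables. Our non-adaptive upper bound is a direct adaptation of that idea. Bounded-size designs for a single cyclic graph appear in~\cite{MSGK23,XZ25}, which do not treat mixtures. Besides the group-testing reduction and the use of disjunct matrices in~\cite{LM26}, our multi-stage scheme uses Occam's razor with greedy set cover~\cite{BEHW87,Hau88} and a sample-and-prune step in the spirit of~\cite{Cla95}.

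\paragraph{Useful Notations.}
A \emph{path} always means a directed path that lies within one component. Under an intervention $I$, a node $j\in I$ \emph{reaches} a free node $i$ if there is a path from $j$ to $i$ whose other nodes are all free. Define
\[
R_I(i):=\{j\in I: j\text{ reaches }i\}.
\]
The copies of $j\in I$ are roots of the $I$-mixture DAG. So by Assumption~\ref{as:faith}, $j\in R_I(i)$ exactly when $X_j$ and $X_i$ are dependent under $p_I$. Our schemes use only these unconditional pairwise tests. Every path to $i$ enters $i$ from $P_i$, and therefore
\begin{equation}\label{eq:basic}
P_i\cap I\subseteq R_I(i),\qquad\text{and}\qquad R_I(i)=P_i\ \text{ whenever }P_i\subseteq I.
\end{equation}
The notation $O_d(\cdot)$ hides factors that depend only on $d$. All proofs are in the appendices.

\section{Mixtures of DAGs: Multi-stage scheme}\label{sec:multi}
The scheme builds a list that contains every parent set, prunes the list, and checks the survivors exhaustively. We begin with the group test used in all three steps.

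\begin{definition}
A \emph{candidate} is a pair $(Q,i)$ with $Q\subseteq[n]\setminus\{i\}$ and $|Q|\le d$. It is \emph{true} if $Q=P_i$ and \emph{false} otherwise. Its \emph{witness set} is
\[
T(Q,i):=\{c\notin Q\cup\{i\}:\text{some path from $c$ to $i$ avoids }Q\}.
\]
An intervention $I$ \emph{refutes} $(Q,i)$ if $Q\subseteq I$, $i\notin I$ and $R_I(i)\nsubseteq Q$.
\end{definition}
A true candidate has no witnesses, and by~\eqref{eq:basic} it is never refuted.

One intervention has to serve many candidates, and it may happen to contain their targets $i$. To handle this, fix a family $\mc D$ of $O_d(\log n)$ subsets of $[n]$ with the following property: for every $Y$ with $|Y|\le d+1$ and every $i\notin Y$, some member contains $Y$ and omits $i$. These are the rows of a $(1,d+1;1]$-disjunct matrix~\cite{CFH08}. By a union bound, $\lceil2^{d+2}(d+3)\ln n\rceil$ uniformly random sets have this property with high probability.

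\begin{definition}
A \emph{block} is a set $B$ of at most $5(d+1)s$ nodes. To \emph{execute} $B$, split it into at most $10(d+1)^2$ parts of size at most $\lfloor s/(d+1)\rfloor$. Then intervene on the intersection of each union of at most $d+1$ parts with each member of $\mc D$. The block \emph{refutes} a candidate if one of these interventions does.
\end{definition}

\begin{lemma}\label{lem:or}
Executing a block takes $O_d(\log n)$ interventions of size at most $s$. A block $B\supseteq Q$ refutes $(Q,i)$ if and only if $B\cap T(Q,i)\ne\varnothing$.
\end{lemma}

Thus one block acts as a group test on the witness sets of all the candidates that it contains.

For the first stage, let $x:=\lceil n/s\rceil$ and partition $[n]$ into $x$ \emph{groups} of size at most $s$. A \emph{base block} is a union of $\min(d,x)$ distinct groups. There are at most $x^d$ base blocks, each node lies in at most $x^{d-1}$ of them, and each set of at most $d$ nodes lies in one. We execute all base blocks. Let $\mc L_0$ be the set of candidates of the form $(R_I(i),i)$, with $I$ an intervention of this stage, that are not refuted in this stage.

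\begin{lemma}\label{lem:list}
The list $\mc L_0$ has size $O_d(nx^d\log n)$ and contains all $n$ true candidates. For every false $(Q,i)\in\mc L_0$, there is a true edge $(q,c)$ with $q\in Q$ and $c\in T(Q,i)$.
\end{lemma}

\begin{example}
Let $G_1$ have the edges $1\to2\to5$, and let $G_2$ have the edges $2\to1$ and $3\to4\to5$. Then $P_5=\{2,4\}$. The intervention $I=\{1,4\}$ gives $R_I(5)=\{1,4\}$, a false candidate. Its only witness is node $2$, a child of node $1$. The intervention $I'=\{1,2,4\}$ refutes it, since $R_{I'}(5)=\{2,4\}$.
\end{example}

By Lemma~\ref{lem:list}, every false candidate would be refuted if we executed each base block again together with the children of its nodes. On average this adds only $O_d(s)$ nodes to a block. We do not know the children, but any sparse set of pairs that leads to witnesses serves equally well. Algorithm~\ref{alg:prune} learns such a set $F$ from a sample of the list. It decodes the witness sets of the sampled candidates by group testing. This can fail only for witness sets that random tests meet often, and those are met by a small random set $W$.

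\begin{algorithm}[ht]
\caption{Pruning a list of candidates}\label{alg:prune}
\begin{algorithmic}[1]
\Require A list $\mc L\subseteq\mc L_0$, a large constant $C=C(d)$, $\lambda:=2x^{d-2}$ and $t:=\lceil C\lambda n\ln^2n\rceil$.
\State Draw entries $(Q_e,i_e)$, $e\in[t]$, independently and uniformly from $\mc L$.
\State A \emph{pool} is the union of the sets $Q_e$, each taken with probability $s/t$, and of the single nodes, each taken with probability $s/n$, all independently. A pool that is too large to be a block is discarded.
\State \emph{(One stage.)} Draw $\lceil C(tn/s^2)\ln n\rceil$ pools and execute them.
\State For each $e$, let $\widehat T_e$ be the set of nodes outside $Q_e\cup\{i_e\}$ that lie in no executed pool that contains $Q_e$ and does not refute $(Q_e,i_e)$.
\State Say that a pair $(q,c)$ \emph{serves} $e$ if $q\in Q_e$ and $c\in\widehat T_e$. Build a set $F$ in $f:=\lceil dn\ln t\rceil+1$ steps, each adding a pair that serves the most entries not yet served.
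\State Let $W$ be the union of $\lceil C\ln n\rceil$ fresh pools.
\State \emph{(One stage.)} For each base block $B$, split $W\cup\{c:(q,c)\in F\text{ for some }q\in B\}$ into as few chunks of size at most $s$ as possible. Execute the union of $B$ with each chunk.
\State \Return the candidates of $\mc L$ that have not been refuted.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prune}
Algorithm~\ref{alg:prune} executes $O_d(x^d\log^3n)$ blocks. With probability at least $1-n^{-3}$, it returns at most $|\mc L|/\lambda$ false candidates.
\end{lemma}

Once the list has shrunk by a factor of $x^2$, we can afford to test every survivor against every node. Algorithm~\ref{alg:main} gives the whole scheme.

\begin{algorithm}[ht]
\caption{Multi-stage scheme: Overall description}\label{alg:main}
\begin{algorithmic}[1]
\State Execute all base blocks and set $\mc L\leftarrow\mc L_0$.
\State Apply Algorithm~\ref{alg:prune} to $\mc L$ successively $J$ times, where $J\ge0$ is the least integer with $\lambda^J\ge x^2$.
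\State Split $\mc L$ into $\lceil|\mc L|/s\rceil$ batches of at most $s$ candidates. For each batch and each group, execute the union of the group with the sets $Q$ of the batch.
\State \Return the pairs $(j,i)$ with $j\in Q$ for some unrefuted $(Q,i)\in\mc L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:multi}
On every instance of Problem~\ref{prob}, Algorithm~\ref{alg:main} outputs $E$ in time $n^{O(d)}$, using interventions of size at most $s$. With probability at least $1-1/n$, the number of interventions is
\[
O_d\bigl((n/s)^d\log^4n\bigr)\ \text{ if }d\ge3,\qquad O\bigl((n/s)^2\log^5n\bigr)\ \text{ if }d=2.
\]
The number of stages is at most $4$ if $d\ge4$, at most $6$ if $d=3$, and $O(\log n)$ if $d=2$.
\end{theorem}

\section{Mixtures of DAGs: Non-adaptive scheme}\label{sec:na}
By~\eqref{eq:basic}, a non-edge $(j,i)$ is exposed by any intervention that contains $P_i\cup\{j\}$ and omits $i$. A uniformly random set of $u$ nodes contains $d+1$ given nodes and omits one more with probability
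\[
\pi(u):=\frac{\binom u{d+1}}{\binom n{d+1}}\cdot\frac{n-u}{n-d-1}.
\]
Let $\Pi:=\max_{u\le s}\pi(u)$, attained at $u^*$. The scheme performs independent, uniformly random interventions of size $u^*$. It outputs every pair $(j,i)$, $j\ne i$, such that $j\in R_I(i)$ in all performed interventions with $j\in I$ and $i\notin I$.

\begin{theorem}\label{thm:na}
With $\lceil\Pi^{-1}\ln(n^2/\delta)\rceil$ interventions, this scheme outputs $E$ with probability at least $1-\delta$. For fixed $d$ we have $\Pi^{-1}=\Theta((n/s)^{d+1})$. For $s=n$ and every $d$ we have $\Pi^{-1}\le e(d+2)$.
\end{theorem}

\section{Mixtures of DAGs: Lower bounds}\label{sec:low}
A general scheme may test any conditional independence. The next lemma shows that this gives no advantage when all mechanisms vary. It therefore suffices to prove lower bounds for schemes that observe $R_I:=(R_I(i))_{i\notin I}$.

\begin{lemma}\label{lem:oracle}
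For any $K\ge2$ DAGs on $[n]$, there is a mixture of binary variables with $\Delta=[n]$ that satisfies Assumption~\ref{as:faith}. For such mixtures, all conditional independence relations of $p_I$ are determined by $I$ and $R_I$.
\end{lemma}

For non-adaptive schemes, it is enough to hide a set of $d+1$ nodes that are all parents of each other.

\begin{theorem}\label{thm:nalow}
Every non-adaptive scheme for Problem~\ref{prob} needs at least $1/(3\Pi)$ interventions, even if $K=2$.
\end{theorem}

An adaptive scheme would find such a set quickly. To defeat it, we hide the parents of a node in a network where, after any $s$ nodes are intervened on, each possible parent still has paths to almost all the others. The scheme then learns nothing until it cuts off all $d$ parents at once.

\begin{theorem}\label{thm:two}
There is an absolute constant $c>0$ such that every scheme for Problem~\ref{prob} with $K=2$ needs
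\begin{itemize}
\item[(a)] at least $s^{-1}(cn/s^2)^d$ interventions;
\item[(b)] at least $(cn/s^2)^2$ interventions, even if $E$ is promised to be acyclic.
\end{itemize}
\end{theorem}

This construction loses powers of $s$ because every possible parent needs more than $s$ children. To avoid the loss, we hide the parents of a constant fraction of the nodes, so that the hidden edges mask each other. The difficulty is that each discovered edge makes the adjacent edges easier to discover. We show that this effect does not spread.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ such that, for all $d\ge2$, $n\ge n_0(d)$ and $d+1\le s\le n$, every scheme for Problem~\ref{prob} needs at least $(cn/s)^d$ interventions.
\end{theorem}

\section{Future work}
The main remaining question is the adaptive complexity for a fixed number of components when $s$ is a power of $n$. Our results place it between $n^d/s^{2d+1}$ and $(n/s)^d$, up to logarithmic factors. It would also be useful to determine those factors, and to count samples as well as interventions under a quantitative form of faithfulness. Finally, our lower bounds concern conditional independence tests. They do not cover methods that use a parametric form or compare distributions across interventions.

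\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:or}}
\begin{proof}
Since $s\ge d+1$, we have $\lfloor s/(d+1)\rfloor\ge s/(2(d+1))$, so the required partition exists. There are $O_d(1)$ unions of at most $d+1$ parts, and each has size at most $s$. This proves the first claim.

Suppose that $I\subseteq B$ refutes $(Q,i)$, and take $c\in R_I(i)\setminus Q$. The path by which $c$ reaches $i$ avoids $Q$, because $Q\subseteq I$. Hence $c\in B\cap T(Q,i)$.

Conversely, let $c\in B\cap T(Q,i)$. The set $Q\cup\{c\}$ lies in a union of at most $d+1$ parts, and in a member of $\mc D$ that omits $i$. So some performed $I$ contains $Q\cup\{c\}$ and omits $i$. Take a path from $c$ to $i$ that avoids $Q$. Its last node in $I$ belongs to $R_I(i)\setminus Q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list}}
\begin{proof}
The first stage has $O_d(x^d\log n)$ interventions, and each yields at most $n$ candidates. Each $P_i$ lies in a base block, so some performed $I$ contains $P_i$ and omits $i$. By~\eqref{eq:basic}, $(P_i,i)\in\mc L_0$.

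Let $(Q,i)\in\mc L_0$ be false, with $Q=R_I(i)$. Suppose that $Q\subsetneq P_i$, and take $p\in P_i\setminus Q$. Then $p$ is a witness and $|Q\cup\{p\}|\le d$. So a base block refutes $(Q,i)$ by Lemma~\ref{lem:or}, a contradiction.

Hence there is a node $q\in Q\setminus P_i$. It reaches $i$ by a path $q\to c\to\cdots\to i$ with $c\ne i$. All nodes after $q$ lie outside $I\supseteq Q$. Thus $(q,c)\in E$ and $c\in T(Q,i)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prune}}
\begin{proof}
Write $T_e:=T(Q_e,i_e)$, and note that $\ln t\le\ln C+O(d\log n)$.

\emph{Number of blocks.} Line 3 executes $O_d(\lambda x^2\log^3n)=O_d(x^d\log^3n)$ blocks. We have $|W|=O_d(s\log n)$ and $|F|=O_d(n\log n)$. Each pair of $F$ contributes a node to at most $x^{d-1}$ base blocks. So line 7 executes at most
\[
x^d\Bigl(1+\frac{|W|}s\Bigr)+\frac{|F|\,x^{d-1}}s=O_d(x^d\log n)
\]
blocks, each of size at most $(d+1)s$.

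\emph{Decoding the sample.} Condition on the $t$ entries. Before discarding, a pool has expected size at most $(d+1)s$. Its size therefore exceeds $4(d+1)s$ with probability at most $1/4$. Call $e$ \emph{easy} if a pool, before discarding, meets $T_e$ with probability at least $1/2$. Call it \emph{hard} otherwise.

If $e$ is easy, each fresh pool is kept and meets $T_e$ with probability at least $1/4$. So $W\cap T_e\ne\varnothing$ except with probability $n^{-C/4}$.

By Lemma~\ref{lem:or}, $\widehat T_e\supseteq T_e$ always holds. Let $e$ be hard and let $c\notin T_e\cup Q_e\cup\{i_e\}$. A pool takes both the entry $e$ and the node $c$ with probability $s^2/(tn)$. Given this, it is distributed as $Y\cup Q_e\cup\{c\}$, where $Y$ is an unconditioned pool. With probability at least $1/4$, the set $Y$ misses $T_e$ and has size at most $4(d+1)s$. The pool is then executed and does not refute $(Q_e,i_e)$. Hence $c\notin\widehat T_e$ except with probability $n^{-C/4}$.

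For large $C$, a union bound over $e$ and $c$ shows that with probability at least $1-n^{-4}$,
\begin{equation}\label{eq:good}
W\cap T_e\ne\varnothing\ \text{ for all easy }e,\qquad \widehat T_e=T_e\ \text{ for all hard }e.
\end{equation}

\emph{Covering the sample.} Say that $(F,W)$ \emph{covers} $(Q,i)$ if $W$ meets $T(Q,i)$ or $F$ meets $Q\times T(Q,i)$. Assume~\eqref{eq:good}. A true entry has $T_e=\varnothing$, so it is hard and no pair serves it. By Lemma~\ref{lem:list}, every false entry is served by one of the at most $dn$ true edges. So each greedy step serves at least a $1/(dn)$ fraction of the unserved false entries. After $f$ steps, at most $te^{-f/(dn)}<1$ remain. By~\eqref{eq:good}, $(F,W)$ covers every false entry of the sample.

\emph{Covering the list.} There are at most $2^n(n^2+1)^f$ possible values of $(F,W)$. Call a value \emph{bad} if it leaves more than $|\mc L|/\lambda$ false candidates of $\mc L$ uncovered. This does not depend on the sample. A fixed bad value covers all false entries of the sample with probability at most $e^{-t/\lambda}$. So the probability that some bad value does is at most
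\[
2^n(n^2+1)^f\,e^{-Cn\ln^2n}\le n^{-4}
\]
for large $C$. Hence the computed $(F,W)$ is not bad, with probability at least $1-2n^{-4}\ge1-n^{-3}$.

Finally, let $(Q,i)$ be covered, and let $B\supseteq Q$ be a base block. One of the chunks joined to $B$ in line 7 contains a witness. By Lemma~\ref{lem:or}, $(Q,i)$ is refuted.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}
\begin{proof}
\emph{Correctness.} The true candidates are in $\mc L_0$ and are never refuted. A false candidate that survives the pruning has a witness by Lemma~\ref{lem:list}. In line 3 of Algorithm~\ref{alg:main}, its batch is executed together with the group of that witness, and it is refuted. So the output is always $E$.

\emph{Number of stages.} There are $2J+2$ stages. Since $\lambda=2x^{d-2}$, we have $J\le1$ for $d\ge4$, $J\le2$ for $d=3$, and $J\le\lceil2\log_2n\rceil$ for $d=2$.

\emph{Number of interventions.} With probability at least $1-Jn^{-3}\ge1-1/n$, every pruning step turns a list of size $L$ into one of size at most $n+L/\lambda$. The final list then has size at most
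\[
2n+|\mc L_0|/x^2=O_d(nx^{d-2}\log n).
\]
So line 3 executes $O_d(x^d\log n)$ blocks. In total there are $O_d((J+1)x^d\log^3n)$ blocks, each costing $O_d(\log n)$ interventions, and $x\le2n/s$.

\emph{Decoding complexity.} Every step is polynomial in $n$, $t$ and the number of interventions. The family $\mc D$ can be built in time $n^{O(d)}$ by the method of conditional expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:na}}
\begin{proof}
By~\eqref{eq:basic}, every true edge is output. For a non-edge $(j,i)$, extend $P_i\cup\{j\}$ to a set of $d+1$ nodes that omits $i$. Each intervention contains this set and omits $i$ with probability $\Pi$, and in that case $j\notin R_I(i)$. So the error probability with $N$ interventions is at most $n^2e^{-N\Pi}\le\delta$.

Clearly $\Pi\le(s/n)^{d+1}$. For $n\ge2d+2$, the choice $u=\min(s,\lfloor n/2\rfloor)$ gives $\pi(u)\ge\frac12(u/(en))^{d+1}$. This proves the estimate for fixed $d$.

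For $s=n$, consider a set that omits each node independently with probability $1/(d+2)$. It is uniform given its size, so
\[
\Pi\ge\frac1{d+2}\Bigl(1-\frac1{d+2}\Bigr)^{d+1}\ge\frac1{e(d+2)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}
\begin{proof}
\emph{The d-separation relations.} Let $\Delta=[n]$. Fix $I$, a conditioning set $C$, and distinct $a,b\notin C$. Call a node outside $C$ \emph{linked} if it is free, or if it lies in $I$ and reaches a node of $C$. We claim that the copies of $a$ and $b$ are d-connected given the copies of $C$ if and only if
\begin{equation}\label{eq:dsep}
\text{both are linked, or one of them lies in $I$ and reaches the other.}
\end{equation}
We use the standard form of d-connection by walks: there must be a walk whose colliders are all conditioned on, and whose other interior nodes are not.

A linked node $a$ has such a walk to $y$. It is $a\leftarrow y$ if $a$ is free. Otherwise it is $a\to\cdots\to c\leftarrow y$, where $c$ is the first node of $C$ on a path from $a$. Two such walks can be joined at the non-collider $y$. If $a$ reaches $b$, then either the path avoids $C$ and is itself such a walk, or both nodes are linked.

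Conversely, suppose that $a$ is not linked. Then its copies are roots with no conditioned descendant. A connecting walk from a copy of $a$ has no first collider, so it is directed, and $a$ reaches $b$. This proves~\eqref{eq:dsep}.

Condition~\eqref{eq:dsep} depends only on $I$, $C$ and $R_I$. Two sets are d-connected exactly when some pair of their members is. This gives the second statement of the lemma.

\emph{A faithful mixture.} Take binary variables and uniform $q_v$. The parameters are the weights and the entries of the conditional probability tables, and they range over a polytope. For $(I,a,b,C)$ satisfying~\eqref{eq:dsep}, let
\[
M_{\alpha\beta}:=p_I(X_a=\alpha,\ X_b=\beta,\ X_C=\mathbf 1),\qquad\alpha,\beta\in\{0,1\}.
\]
Conditional independence forces the polynomial $\det M$ to vanish. We give a point of the polytope where it does not. Free nodes that are not mentioned are set to the constant $1$.

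Suppose first that one of $a,b$ lies in $I$ and reaches the other by a path avoiding $C$. Give the component of that path weight $1$, and copy values along the path. Then $M$ is diagonal with a positive diagonal.

Otherwise both nodes are linked. If $a\in I$, choose a path by which $a$ reaches $C$, stop it at its first node in $C$, and let $\ell_a$ be its component. This path avoids $b$. If $a$ is free, choose $\ell_a$ arbitrarily. Do the same for $b$. Give weight $1/2$ to each of two components that include $\ell_a$ and $\ell_b$.

In each component, let every free node on a chosen path of that component be the AND of its predecessors on those paths. If $a$ is free, let $X_a$ be $1$ in component $\ell_a$ and a fair coin in the other component, and likewise for $b$. Then $M=u_1v_1^\top+u_2v_2^\top$, with one term for each component. One of $u_1,u_2$ is a positive multiple of $(0,1)$ and the other of $(1,1)$. The same holds for $v_1,v_2$. Hence $\det M\ne0$.

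There are finitely many such polynomials. So at a generic interior point of the polytope none of them vanishes, and every mechanism differs between components $1$ and $2$. At this point $\Delta=[n]$ and d-connection implies dependence. The opposite implication is the Markov property of~\cite{SPU20}.
\end{proof}

In the remaining proofs, the graphs are drawn at random and the mixture is the one given by Lemma~\ref{lem:oracle}. By averaging, it suffices to consider a deterministic scheme with $N$ interventions that succeeds with probability at least $2/3$ over this draw. Clearly $N\ge1$, so a claimed bound that is at most $1$ needs no proof.

\subsection{Proof of Theorem~\ref{thm:nalow}}
\begin{proof}
Choose uniformly a set $Y$ of $d+1$ nodes, a node $i\notin Y$, and a node $j\in Y$. Join all pairs of $Y$, in increasing order in $G_1$ and in decreasing order in $G_2$. Add the edges from $Y\setminus\{j\}$ to $i$ to both components. Every node has at most $d$ parents.

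Since $i$ has no children, only $R_I(i)$ can depend on $j$. Suppose that $i\notin I$ and $Y\nsubseteq I$. If $j\in I$, then some node of $Y\setminus\{j\}$ is free, and $j$ reaches $i$ through it. So $R_I(i)=Y\cap I$ whatever $j$ is.

Thus the outcome depends on $j$ only if $Y\subseteq I$ and $i\notin I$. For a fixed $I$ this has probability $\pi(|I|)\le\Pi$. The success probability is at most $N\Pi+1/(d+1)\le N\Pi+1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
Let $w:=s+1$, $g:=\lfloor(n-1)/(w(2w+2))\rfloor$ and $h:=gw$. If $g<2$, both bounds are at most $1$ for small $c$. So assume $g\ge2$, in which case $h=\Omega(n/s)$. Unused nodes are isolated.

\emph{Construction for (a).} Arrange $h$ \emph{main} nodes in $g$ layers of $w$ nodes. Each main node $v$ has two private \emph{funnels}, a forward one and a backward one. A funnel is a sequence of $w$ new nodes with edges $f_1\to\cdots\to f_w\to v$. These edges belong to both components.

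In $G_1$ only, the $k$-th node of the layer before $v$ has an edge to the $k$-th node of the forward funnel of $v$, for each $k\in[w]$. In $G_2$ only, the layer after $v$ is joined to the backward funnel of $v$ in the same way. Finally, a sink $z$ has a uniformly random set $P$ of $d$ main nodes as its parents in both components. Both graphs are acyclic, and every node other than $z$ has at most two parents in total.

\emph{Robustness.} Fix $I$. Call a main node \emph{damaged} if $I$ contains it or meets one of its funnels. The set $D$ of damaged nodes has size at most $s<w$, so every layer has an undamaged node. Passing through such nodes, every main node $u$ has a path to every undamaged node in any other layer, with all nodes after $u$ free.

\emph{The outcome.} Only $R_I(z)$ can depend on $P$, so let $z\notin I$. Call $j\in I$ \emph{active at $u$} if $j$ is the main node $u$, or if $j$ lies in a funnel of $u$ and reaches $u$ along it. A node that is not active cannot reach $z$. Since funnels lie in both components, a node that is active at $u$ reaches $z$ unless $P$ is contained in the union of $D$ and the layer of $u$. Hence $R_I(z)$ equals the set of active nodes, which does not depend on $P$, except with probability at most
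\[
s\binom{2s+1}d\Big/\binom hd\le s\Bigl(\frac{2s+1}h\Bigr)^d.
\]
Run the scheme on these default outcomes. This fixes $N$ interventions and one output. The real run is the same unless one of these interventions has a different outcome. Therefore
\[
\frac23\le Ns\Bigl(\frac{2s+1}h\Bigr)^d+\binom hd^{-1}.
\]
Since $\binom hd\ge h\ge8$, this proves (a).

\emph{Construction for (b).} Start from $G_1$, without $z$ and the backward funnels. Lengthen the funnels of the first layer to $h$ nodes each. Add $h$ sources, and give the $k$-th source an edge to the $k$-th node of each of these funnels. This uses at most $h(2w+2)$ nodes. Add one more edge, from a uniformly random source $a$ to a uniformly random main node $v$. Let both components be this DAG. Every node has at most two parents.

If $a\notin I$, no path that starts in $I$ uses the extra edge. If $a\in I$ and $v$ is undamaged, then $a$ reaches $v$ without it. So the extra edge changes the outcome with probability at most $(s/h)^2$. As before, $2/3\le N(s/h)^2+h^{-2}$, which proves (b).
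\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
There is a constant $\gamma\in(0,1)$ such that, for all large even $m$, some $3$-regular graph $\Gamma$ on $[m]$ has the following property~\cite{Bol88}: every set $S$ of at most $m/2$ vertices has at least $\gamma|S|$ neighbors outside $S$. Let $m$ be the largest even integer with $4m\le n$. We may assume $s\le\gamma m/10$, since otherwise the bound is at most $1$ for small $c$. Set
\[
k:=\lceil(1+1/\gamma)s\rceil,\qquad\rho:=\frac{2k}m,\qquad\varepsilon:=(2^{d+2}e)^{-2},\qquad r:=\Bigl\lfloor\frac{\varepsilon m}8\Bigr\rfloor.
\]
We show that a scheme with
\begin{equation}\label{eq:N}
N\le\frac{\varepsilon}{32ed}\,\rho^{-d}
\end{equation}
succeeds with probability $o(1)$ as $m\to\infty$, uniformly in $s$. The right side is at least $(cn/s)^d$ for an absolute constant $c$.

\emph{Construction.} For each $v\in[m]$, create a \emph{cell} $b_v\to a_v^1\to a_v^2\to a_v^3$. Call $b_v$ its \emph{entry} and $a_v:=a_v^3$ its \emph{exit}. Entries and exits are \emph{terminals}. If $u_1,u_2,u_3$ are the neighbors of $v$ in $\Gamma$, add the edges $a_{u_j}\to a_v^j$ for $j=1,2,3$. All edges so far are \emph{fixed}.

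Draw independent uniform permutations $\phi_1,\dots,\phi_d$ of $[m]$. For each $\theta\in[d]$ and $v\in[m]$, add a \emph{hidden} edge $a_{\phi_\theta(v)}\to b_v$ of \emph{color} $\theta$. The hidden edges form a $d$-regular bipartite multigraph $H$ on the terminals. Let $E$ consist of the fixed and hidden edges, with parallel edges merged. Every node has at most $d$ parents.

Take one component for each linear order of the nodes, consisting of the edges of $E$ that go forward in that order. Every simple directed route in $E$ then lies in one component. So $R_I$ is ordinary reachability in $E$ through free nodes.

\emph{Step 1: What determines an outcome.} Fix $I$, and delete from $\Gamma$ the at most $s$ cells that meet $I$. By expansion, any union of remaining connected components with at most $m/2$ vertices has at most $s/\gamma\le m/10$ vertices. So some connected component has more than $m/2$ vertices, since otherwise a union of them would have size in $(m/10,m/5]$. Call it the \emph{core}, and let $D_I$ be the set of all other cells. Then $|D_I|\le s+s/\gamma\le k$, and $D_I$ depends only on $I$. All nodes of core cells are free, and each of them has a free route to every core exit.

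Call a terminal \emph{trapped} if all its $d$ neighbors in $H$ lie in cells of $D_I$. We claim that $R_I$ is determined by $I$, the set of trapped terminals, and the hidden edges at those terminals.

Call these hidden edges, and the fixed edges, \emph{known}. Fix $j\in I$, and let $S$ consist of $j$ and the nodes that it reaches along known edges. There are two cases.
\begin{itemize}
\item If $S$ contains no untrapped exit, then every edge that starts in $S$ is known. So $j$ reaches exactly $S\setminus\{j\}$.
\item If $S$ contains an untrapped exit, then $j$ reaches a core entry, hence every core exit, hence every free untrapped entry. Every unknown edge ends at an untrapped entry. So $j$ reaches exactly the free untrapped entries and the nodes that have a free route of known edges from one of them or from $j$.
\end{itemize}
This proves the claim.

\emph{Step 2: $H$ is locally sparse.} Call $H$ \emph{sparse} if every set of $u\le\varepsilon m$ terminals spans at most $3u/2$ hidden edges, counted with multiplicity. A set of size $u$ has at most $du$ pairs (entry, color). Any given $\lceil3u/2\rceil$ of these pairs are all matched into the set with probability at most $(u/m)^{3u/2}$. So $H$ fails to be sparse with probability at most
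\[
\sum_{1\le u\le\varepsilon m}\binom{2m}u2^{du}\Bigl(\frac um\Bigr)^{3u/2}\le\sum_{1\le u\le\varepsilon m}\Bigl(2^{d+1}e\sqrt{u/m}\Bigr)^u=o(1).
\]
The last step holds because the $u$-th term is at most $2^{-u}$ and tends to $0$ for each fixed $u$.

\emph{Step 3: Tracking the discovered edges.} Along the run of the scheme we maintain a set $Z$ of terminals, initially empty. A hidden edge is \emph{exposed} if it has an endpoint in $Z$. To \emph{close} $Z$, we add terminals that have at least two exposed edges, one at a time in a fixed order, until none is left outside $Z$.

A \emph{slot} consists of a time in $[N]$, a rank in $[2k]$ and a color $\theta$. There are $M:=2dkN=d\rho mN$ slots, and we process them in lexicographic order. Let $I$ be the intervention at the time of a slot. The slot \emph{points to} the $\theta$-neighbor $v$ of the terminal with the given rank among the terminals of $D_I$. It is void if no terminal has that rank. The slot \emph{fires} if $v\notin Z$, $v$ is trapped, and no edge at $v$ of a color other than $\theta$ is exposed. When it fires, we add $v$ to $Z$ and close $Z$. We need two facts.
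\begin{itemize}
\item[(i)] After the slots of an intervention are processed, $Z$ contains all its trapped terminals. Indeed, a trapped $v\notin Z$ would have at most one exposed edge at that moment. Let $\theta$ be the color of this edge, or any color if there is none. Since $v$ is trapped, a slot of color $\theta$ pointed to $v$. That slot would have fired, because $Z$ only grows.
\item[(ii)] If $H$ is sparse, then $|Z|\le4r$ as long as at most $r$ slots have fired. Otherwise, consider the moment when $|Z|=4r+1\le\varepsilon m$. At least $3r+1$ of its terminals were added by closing, each with two edges to earlier members. So $Z$ spans at least $6r+2>\frac32|Z|$ edges, a contradiction.
\end{itemize}

\emph{Step 4: A simulation.} The scheme also learns from the slots that do not fire. To avoid conditioning on this information, we take a union bound over the set of slots that fire.

For a fixed set $\sigma$ of slots, define a simulation of the scheme that reads the permutations only as needed. It ignores all slots outside $\sigma$. At a slot of $\sigma$ it does the following.
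\begin{enumerate}
\item It reads the terminal $v$ to which the slot points. It aborts if the slot is void, if $v\in Z$, or if one of the other $d-1$ edges at $v$ is exposed.
\item It reads these $d-1$ edges, and aborts unless all of them end in cells of $D_I$.
\item It adds $v$ to $Z$ and closes $Z$, reading the edges at each new member. It aborts if $|Z|$ exceeds $4r$.
\end{enumerate}
It answers each intervention by the rule of Step 1, as if the trapped terminals in $Z$ were the only trapped terminals. Suppose that $H$ is sparse and $|\sigma|\le r$. By (i) and (ii), the simulation agrees with the real run for as long as the slots that have fired are exactly those of $\sigma$.

Apart from the edge of the current slot, the simulation has read only exposed edges. So each of the $d-1$ edges in item 2 is new. Given all earlier reads, its other endpoint is uniform on at least $m-4r-1\ge m/2$ terminals, of which at most $k$ lie in cells of $D_I$. The simulation therefore passes all slots of $\sigma$ with probability at most $\rho^{(d-1)|\sigma|}$.

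\emph{Step 5: Conclusion.} Apply this bound with $\sigma$ the set of the first $r$ slots that fire. By~\eqref{eq:N} and $r\ge\varepsilon m/16$,
\[
\Pr[H\text{ is sparse and at least $r$ slots fire}]\le\binom Mr\rho^{(d-1)r}\le\Bigl(\frac{edmN\rho^d}r\Bigr)^r\le2^{-r}.
\]
If $H$ is sparse and fewer than $r$ slots fire, then the output of the scheme is the output of the simulation for some $\sigma$ with $|\sigma|<r$. By~\eqref{eq:N} and $\rho\ge2/m$, we have $M+1\le m^d$. So there are at most $m^{dr}\le m^{dm/8}$ such sets $\sigma$.

Fix one of them. Given everything that its simulation reads, the permutations are uniform on at least $((m/2)!)^d$ possibilities. At most $d^{dm}$ of these produce any one edge set, since the edge set leaves at most $d$ choices for each $\phi_\theta(v)$. Altogether, the scheme succeeds with probability at most
\[
o(1)+2^{-r}+\Bigl(\frac{m^{m/8}\,d^m}{(m/2)!}\Bigr)^d=o(1).\qedhere
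\]
\end{proof}

\end{document}
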